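# Reusing One Campaign Plan at Every Price: Tight Thin-Margin Profit Guarantees for Nested Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that markets through a social network can prepare one nested sequence of incentive allocations and decide how far to follow it once prices are known. We ask what share of the optimal incremental profit such a plan can guarantee, under affine user responses and monotone submodular influence. Consider all price scenarios in which an optimal campaign has profit margin at least $m$. We prove that, as $m\to0$, the best worst-case share for a single deterministic plan is
$$\Big(\frac{6}{\pi^2}+o(1)\Big)\,m\ln\frac1m .$$
The greedy guarantee is about $m/2$. The logarithmic gain requires both fractional incentives and a margin floor fixed in advance. With binary targeting the best share is $(1+o(1))m$, and no plan can guarantee $C$ times the margin at all small margins simultaneously when $C>1$. We also construct one binary plan that earns a share of at least $4\mu/(4+\mu)$ at every margin $\mu$. Our constructions use exact optimization and are not claimed to run in polynomial time. The matching limits hold on directed trees, whatever the computing power.

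## 1. Introduction

Influencer campaigns are often planned before the product price and the cost of sponsorship are settled. It is therefore convenient to prepare a *nested* plan, in which a larger campaign only adds to the incentives of a smaller one. When prices arrive, the only remaining decision is where to stop.

Umrawal et al. (2026) propose this workflow for Budgeted Generalized Fractional Influence Maximization (BGFIM). They compute one greedy sequence of fractional allocations and search along it for the most profitable budget in each pricing scenario. Their analysis concerns influence at a given budget. It leaves open how much profit is lost by reusing one sequence, and whether a better sequence exists.

The answer depends on the profit margin. An incentive that pays off when sponsorship is expensive may be redundant in the larger campaign that is best when sponsorship is cheap. A nested plan must keep that incentive, and at thin margins the duplicated spending can consume the whole profit.

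The question also reveals a role for fractional incentives. With affine responses and a freely chosen budget, every single scenario has a binary optimum. Yet when one plan must serve many scenarios, fractional incentives improve the worst-case share by an unbounded factor as the margin shrinks.

### 1.1 Contributions

All results concern one deterministic plan, designed with full knowledge of the instance and without a limit on computation. Profit and margin are measured net of organic adoption.

1. **The cost of reusing a fractional plan.** For affine responses and monotone submodular influence, the best share over scenarios with margin at least $m$ is $\frac6{\pi^2}m\ln\frac1m+O(m\ln\ln\frac1m)$ as $m\to0$ (Theorems 2 and 3).

2. **One plan for all margins.** A binary plan earns a share of at least $4\mu/(4+\mu)$ in every scenario, where $\mu$ is that scenario's margin (Theorem 1). This asymptotically doubles the greedy guarantee. The result extends to arbitrary monotone responses and diffusion on finite menus of incentives.

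3. **What the logarithmic gain requires.** The leading constant $1$ in Theorem 1 is optimal for plans that serve all margins, even fractional ones (Theorem 4). It is also optimal for binary plans that know the margin floor (Theorem 5).

### 1.2 Organization

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 constructs the plans. Section 5 proves the matching limits, and Section 6 concludes.

## 2. Conceptual Motivation and Related Literature

Kempe et al. (2003) showed that influence under the independent cascade (IC) model is monotone and submodular. Campaign profit is therefore a submodular function $f$ minus a linear cost $c$, an objective studied by Feldman (2021) and others. Jin et al. (2021) proved that greedy selection by return on investment earns at least
$$f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)},$$
where $S^*$ is optimal. They also showed that no polynomial-time algorithm improves this bound by a constant factor; see also Bodek and Feldman (2022). The greedy order does not change when all costs are scaled, so it defines a nested plan. At margin $\mu=1-c(S^*)/f(S^*)$, its guaranteed share is
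$$\gamma(\mu)=1+\frac{1-\mu}{\mu}\ln(1-\mu)=\frac\mu2+O(\mu^2).$$
To our knowledge, this is the best earlier guarantee for our problem. The hardness results apply already to a single scenario, so they do not measure the loss caused by nestedness.

That loss is the subject of incremental optimization. Bernstein et al. (2017) give a general framework for orderings that are good at every cardinality. For monotone submodular objectives, Bienkowski et al. (2026) show that dropping efficiency improves the greedy competitive ratio from $e/(e-1)$ to $1.373$, and they prove a deterministic lower bound of $1.25$. A constant fraction of the influence, however, gives no positive profit at thin margins. Nested solutions for all scalings of a cost appear in the incremental facility location problem of Plaxton (2006), where the objective is a sum of costs and constant ratios are possible.

We borrow two templates from this literature. The first builds a chain from optimal solutions at selected scales (Chrobak et al. 2008, Bernstein et al. 2017, Bienkowski et al. 2026). The second uses hard instances whose value is a maximum over separate alternatives (Bernstein et al. 2017, Disser et al. 2023). Our contribution is the profit analysis: the choice of partial steps, the guarantees in terms of the margin, and the matching limits.

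## 3. Mathematical Model and Problem Formulation

We use the BGFIM model. An allocation $x\in[0,1]^V$ initially activates each user $v$ independently with probability $a_vx_v+b_v$, where $a_v,b_v\ge0$ and $a_v+b_v\le1$. It uses budget $w(x)=\sum_v w_vx_v$, where $w_v>0$. Its expected influence is $\tilde\sigma(x)=\mathbb E[\sigma(S_0)]$, where $S_0$ is the initially active set and $\sigma$ is nonnegative, monotone and submodular. The *lift* of $x$ is
$$g(x)=\tilde\sigma(x)-\tilde\sigma(0).$$

With unit price $p>0$ and sponsorship cost $c>0$, the profit is $p\,[\tilde\sigma(0)+g(x)-\lambda w(x)]$, where $\lambda=c/p$. We call $\lambda$ the *scenario*, and from now on *profit* means $g(x)-\lambda w(x)$. Any guaranteed share of this profit remains valid when the organic term is added back. Our hard instances have no organic term.

**Definition 1 (Optimal Profit and Margin).** Let $\Pi(\lambda)=\max_x\{g(x)-\lambda w(x)\}$. When $\Pi(\lambda)>0$, the margin $\mu(\lambda)$ is the largest value of $\Pi(\lambda)/g(x)$ over allocations $x$ that are optimal at $\lambda$. For $m\in(0,1)$, let
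$$\Lambda_m=\{\lambda>0:\ \Pi(\lambda)>0,\ \mu(\lambda)\ge m\}.$$

**Definition 2 (Nested Plan).** A plan is a set $\mathcal C$ of allocations that contains $0$ and is totally ordered coordinatewise. It is *binary* if $\mathcal C\subseteq\{0,1\}^V$. It earns $P(\lambda)=\sup_{x\in\mathcal C}\{g(x)-\lambda w(x)\}$.

The greedy sequence is one such plan. Conversely, linear interpolation turns any finite plan into a continuous path indexed by budget.

**Problem 1 (Nested Profit Maximization).** Determine $\rho(m)$, the supremum of all $\phi$ such that every instance has a plan with $P(\lambda)\ge\phi\,\Pi(\lambda)$ for all $\lambda\in\Lambda_m$. Determine also $\rho_{01}(m)$, the same quantity for binary plans.

**Lemma 1.**

(a) The lift is nondecreasing, and it is concave on every segment from $x$ to $x'\ge x$.

(b) Both $\Pi(\lambda)$ and $\mu(\lambda)$ are attained by binary allocations. The function $\Pi$ is continuous and nonincreasing. The set $\Lambda_m$ is bounded and is closed in $(0,\infty)$.

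(c) Suppose that, within some set of allocations, $x$ is most profitable at $\lambda$ and $x'$ is most profitable at $\lambda'<\lambda$. Then $w(x')\ge w(x)$ and $g(x')\ge g(x)$.

*Proof.* The multilinear extension of a monotone submodular function is nondecreasing and concave along nonnegative directions (Calinescu et al. 2011). Composing it with the affine responses gives (a).

Since $g$ is multilinear, independent rounding preserves expected lift and expected profit. Rounding an optimal $x$ therefore produces only optimal binary allocations, one of which has lift at most $g(x)$. So $\Pi$ is a maximum of finitely many nonincreasing lines. Also, $\Lambda_m$ is the union, over binary $z$ with $g(z)>0$, of the sets of scenarios in which $z$ is optimal and $\lambda w(z)\le(1-m)g(z)$. This gives (b).

For (c), adding the two optimality inequalities gives $w(x')\ge w(x)$. The inequality at $\lambda'$ then gives $g(x')\ge g(x)$. ∎

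We write $x\vee z$ for the coordinatewise maximum and set $L=\ln(1/m)$. The constant $6/\pi^2$ comes from the decreasing function
$$q(r)=\frac{\ln(1/r)}{1-r}=\sum_{j\ge0}\frac{(1-r)^j}{j+1}\quad(0<r<1),\qquad \int_0^1q(r)\,dr=\frac{\pi^2}6. \tag{1}$$

## 4. Nested Plans with Provable Guarantees

### 4.1 One Plan for All Margins

Let $X=\prod_vX_v$, where each $X_v$ is a finite menu of incentive levels containing $0$. For BGFIM we take $X=\{0,1\}^V$, which leaves $\Pi$ and $\mu$ unchanged by Lemma 1(b).

**Algorithm 1 (Whole-Campaign Plan).**

1. Set $x_0=0$ and $y_0=0$.
2. For $i=1,2,\dots$, while $y_{i-1}<\max_X g$:
   - Choose $z_i\in X\setminus\{0\}$ maximizing $(g(z)-y_{i-1})/w(z)$, and call the maximum $\lambda_i$.
   - Set $x_i=x_{i-1}\vee z_i$ and $y_i=g(z_i)$.
3. Return $\{x_0,x_1,\dots\}$.

**Algorithm Description.** Each step adds an entire campaign. That campaign is charged its full cost, but it is credited only with the lift by which it exceeds its predecessor.

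**Theorem 1 (Guarantee at Every Margin).** *Let $g$ be any nondecreasing function on $X$ with $g(0)=0$, and define $\Pi$ and $\mu$ over $X$. Whenever $\Pi(\lambda)>0$, the plan of Algorithm 1 satisfies*
$$P(\lambda)\ge\max\Big\{\frac{4\mu(\lambda)}{4+\mu(\lambda)},\ \gamma(\mu(\lambda))\Big\}\,\Pi(\lambda).$$

*Proof.* The choice of $z_i$ means that $z_i$ is optimal at $\lambda_i$ and that $\Pi(\lambda_i)=y_{i-1}$. The $y_i$ strictly increase, so the $\lambda_i$ strictly decrease and the algorithm stops at some index $I$. Put $\lambda_{I+1}=0$ and
$$Q_i(\lambda)=y_i-\lambda\sum_{k\le i}w(z_k).$$
Then $P(\lambda)\ge Q_i(\lambda)$ and $Q_i(\lambda_i)=Q_{i-1}(\lambda_i)$. Every scenario with $\Pi(\lambda)>0$ lies in some interval $[\lambda_{i+1},\lambda_i)$.

Define $\Phi(u,R)=u^2/(R+u/4)$ for $u\ge0$ and $R>0$. This function is jointly convex, homogeneous of degree one, increasing in $u$ and nonincreasing in $R$. We prove by induction on $i$ that
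$$Q_i(\lambda)\ge\Phi(\Pi(\lambda),g(z))\quad\text{for all positive }\lambda\in[\lambda_{i+1},\lambda_i)\text{ and all }z\text{ optimal at }\lambda. \tag{2}$$

First, $Q_i(\lambda_i)\ge\Phi(y_{i-1},y_i)$. For $i=1$ both sides are zero. For $i>1$ this is (2) for $i-1$, applied at $\lambda_i$ with $z=z_i$.

Scale $g$ and $w$ so that $y_i=1$, and write $y=y_{i-1}$, $t=\lambda/\lambda_i$ and $s=1-t$. Since $Q_i$ is affine with $Q_i(0)=1$,
$$Q_i(\lambda)\ge B:=t\,\Phi(y,1)+s.$$
Let $u=\Pi(\lambda)$ and $R=g(z)$. Lemma 1(c) gives $R\ge1$. We have $u\le1$, because $\Pi(\lambda_{i+1})=y_i$ if $i<I$ and $\max g=y_i$ if $i=I$. Moreover,
$$u=t\,(R-\lambda_iw(z))+sR\le ty+sR.$$
The two upper bounds on $u$ meet at $\hat R=(1-ty)/s\ge1$. By the monotonicity and convexity of $\Phi$,
$$\Phi(u,R)\le\max\{\Phi(ty+s,1),\ \Phi(1,\hat R)\}.$$
The first term is at most $t\Phi(y,1)+s\Phi(1,1)\le B$. For the second, put $d=(1-y)/(1+y/4)\in(0,1]$. Expanding gives
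$$B\Big(\hat R+\frac14\Big)-1=\frac s4-d\,ty+\frac{d\,t^2y^2}{s}\ \ge\ \frac ds\Big(\frac s2-ty\Big)^2\ge0.$$
This proves (2). Taking $z$ with $g(z)=\Pi(\lambda)/\mu(\lambda)$ yields the first bound.

For the second bound, let $Q=Q_i$ on $[\lambda_{i+1},\lambda_i]$. Then $Q$ is continuous and $Q(\lambda_1)=0$. On each piece, $-(Q(\tau)/\tau)'=y_i/\tau^2\ge\Pi(\tau)/\tau^2$. For the same $z$, put $R=g(z)$ and $W=w(z)$, so that $R/W\le\lambda_1$ and $\lambda W=(1-\mu(\lambda))R$. Then
$$Q(\lambda)\ge\lambda\int_\lambda^{R/W}\frac{R-\tau W}{\tau^2}\,d\tau=\gamma(\mu(\lambda))\,\Pi(\lambda).\qquad∎$$

### 4.2 A Fractional Plan for a Given Margin Floor

Adding a campaign in full can make all further additions unprofitable over a long range of scenarios. Adding only part of it lets the planner choose where that range ends. We return to BGFIM and, for small $m$, set
$$\varepsilon=\frac1L,\qquad \phi=\frac6{\pi^2}\,m\,(L-7\ln L).$$

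**Algorithm 2 (Partial-Campaign Plan).**

1. Set $x=0$, $y=0$ and $\mathcal C=\{0\}$.
2. While some $\lambda\in\Lambda_m$ has $\Pi(\lambda)\ge(1+\varepsilon)y$:
   - Let $\lambda_0$ be the largest such scenario, and put $\Pi_0=\Pi(\lambda_0)$.
   - Choose $z$ optimal at $\lambda_0$ with $R:=g(z)\le\Pi_0/m$.
   - For a target $y'\in[\Pi_0,R]$, put $\alpha=(y'-y)/(R-y)$ and $x'=(1-\alpha)x+\alpha\,(x\vee z)$. Choose the target so that
   $$y'-\lambda w(x')\ge\phi\,\Pi(\lambda)\quad\text{for all }\lambda\in\Lambda_m\text{ with }\lambda\le\lambda_0\text{ and }\Pi(\lambda)<(1+\varepsilon)y'. \tag{3}$$
   - Add $x'$ to $\mathcal C$ and replace $(x,y)$ by $(x',y')$.
3. Return $\mathcal C$.

**Algorithm Description.** The number $y$ is a certified lower bound on the current lift. Each round moves toward an optimal campaign for the first scenario not yet accounted for. This scenario exists by Lemma 1(b). The main task is to show that a suitable target exists.

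**Lemma 2 (Existence of a Target).** *Let $m$ be below a suitable absolute constant. Suppose a round begins with $\lambda_0w(x)\le y\le g(x)$. Then every target satisfies $\lambda_0w(x')\le y'\le g(x')$, and some target satisfies (3).*

*Proof.* Lemma 1(a) gives $g(x')\ge(1-\alpha)y+\alpha R=y'$. Since $w(x')\le w(x)+\alpha w(z)$,
$$y'-\lambda_0w(x')\ge\alpha(\Pi_0-y)\ge\frac{\alpha\varepsilon}{1+\varepsilon}\,\Pi_0. \tag{4}$$
This proves the first assertion.

Put $\psi=(1+\varepsilon)\phi$, which is at most $mL$ for small $m$. If $\psi R\le\varepsilon\Pi_0/(1+\varepsilon)$, take $y'=R$, so that $\alpha=1$. By (4), the left side of (3) is at least $\psi R=\phi(1+\varepsilon)y'$, and (3) holds. Otherwise,
$$\frac{R}{2\Pi_0}>\frac1{4mL^2}>1. \tag{5}$$
In this case, suppose that every target in $[2\Pi_0,R]$ violates (3).

*Step 1: Each scenario excludes an interval of targets.* Every such target has $\alpha\ge y'/(2R)$. As $\Pi_0\ge mR$, inequality (4) gives $y'-\lambda_0w(x')\ge\eta y'$, where $\eta=\varepsilon m/4$. Interpolating between $\lambda=0$ and $\lambda=\lambda_0$ yields
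$$y'-\lambda w(x')\ge y'H(\lambda),\qquad H(\lambda)=1-(1-\eta)\lambda/\lambda_0.$$
Put $r(\lambda)=H(\lambda)/\psi$. For $\lambda\le\lambda_0$ we have $r(\lambda)\ge r_0:=1/(4L^2)$. If $y'$ violates (3) at $\lambda$, then $y'$ lies in the open interval
$$I_\lambda=\Big(\frac{\Pi(\lambda)}{1+\varepsilon},\ \frac{\Pi(\lambda)}{(1+\varepsilon)\,r(\lambda)}\Big).$$

These intervals cover $[2\Pi_0,R]$. Take a minimal finite subcover and order it by left endpoints. Call its scenarios $\lambda_1>\dots>\lambda_J$, and write $\Pi_k=\Pi(\lambda_k)$ and $r_k=r(\lambda_k)<1$. Consecutive intervals overlap, so $s_k:=\Pi_k/\Pi_{k+1}$ lies in $(r_k,1)$. Comparing the outer endpoints with $2\Pi_0$ and $R$ gives
$$\ln\frac R{2\Pi_0}<\sum_{k<J}\ln\frac1{s_k}+\ln\frac1{r_J}. \tag{6}$$

*Step 2: The margin floor separates the scenarios.* Since $\lambda_{k+1}\in\Lambda_m$, some allocation optimal at $\lambda_{k+1}$ uses budget at most $\Pi_{k+1}/(m\lambda_{k+1})$. Its profit at $\lambda_k$ is at most $\Pi_k$. Hence
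$$\lambda_k-\lambda_{k+1}\ge m\lambda_{k+1}(1-s_k).$$
Multiply by $(1-\eta)/(\lambda_0\psi)$ and use $H(\lambda_{k+1})<\psi$. This gives
$$r_{k+1}-r_k\ge\delta(1-s_k),\qquad \delta=\frac{m(1-\psi)}{\psi}.$$

*Step 3: The intervals are too short to cover the range.* By Step 2, the intervals $T_k=[r_k,\ r_k+\delta(1-s_k)]$ for $k<J$ lie in $(0,1)$ and have disjoint interiors. For $t\in T_k$ we have $s_k>r_k\ge\max\{r_0,t-\delta\}$. Since $q$ is decreasing,
$$\sum_{k<J}\ln\frac1{s_k}=\sum_{k<J}(1-s_k)\,q(s_k)\le\frac1\delta\int_0^1q(\max\{r_0,t-\delta\})\,dt\le q(r_0)+\frac{\pi^2}{6\delta}.$$
Also, $\ln(1/r_J)\le q(r_0)=2\ln L+O(1)$, and
$$\frac{\pi^2}{6\delta}=\frac{(1+1/L)(L-7\ln L)}{1-\psi}=L-7\ln L+O(1).$$
So the right side of (6) is at most $L-3\ln L+O(1)$. By (5), its left side exceeds $L-2\ln L-\ln4$. This is a contradiction for small $m$. ∎

**Theorem 2 (Fractional Guarantee).** *For all sufficiently small $m$,*
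$$\rho(m)\ge\frac6{\pi^2}\,m\,(L-7\ln L).$$

*Proof.* The hypothesis of Lemma 2 holds in the first round. Since $y'\ge\Pi_0$, the scenario $\lambda_0$ strictly decreases between rounds, so the hypothesis persists. After the first round $y>0$, and each later round multiplies $y$ by at least $1+\varepsilon$. As $y\le\max g$, the algorithm terminates. Its output is nested because $x'\ge x$.

Every $\lambda\in\Lambda_m$ satisfies $(1+\varepsilon)y\le\Pi(\lambda)<(1+\varepsilon)y'$ in some round, and in that round $\lambda\le\lambda_0$. Then (3) and $g(x')\ge y'$ give $P(\lambda)\ge\phi\,\Pi(\lambda)$. ∎

## 5. Worst-Case Networks

### 5.1 Network Construction

A *staircase* is specified by reaches $0=R_0<R_1<\dots<R_N$ and costs $W_1,\dots,W_N>0$. Influencer $v_k$ has $a=1$, $b=0$ and cost $W_k$. For $k\ge2$, she activates $v_{k-1}$ with probability one. She also has private followers with $a=b=0$. Their number and edge probabilities are chosen so that, once active, she and her followers contribute $R_k-R_{k-1}$ adopters in expectation.

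This construction is possible after multiplying all reaches and costs by a common factor, which changes no margin or share. The result is an IC instance on a directed tree. Spending on followers is wasted, so we assume that there is none.

If $v_k$ is the initially active influencer of largest index, the expected influence is $R_k$. Let $g_k(x)$ be the lift when only the first $k$ coordinates of $x$ are kept. Then $g_k=g_{k-1}+x_k(R_k-g_{k-1})$. Writing $\ell_k(\lambda)=R_k-\lambda W_k$, we obtain
$$g(x)-\lambda w(x)=\sum_{k=1}^Nx_k\big(\ell_k(\lambda)-g_{k-1}(x)\big). \tag{7}$$
An optimal binary allocation targets at most one influencer, so $\Pi=\max\{0,\ell_1,\dots,\ell_N\}$.

Let $\lambda_1>\dots>\lambda_N$ be scenarios. We use two observations.

- **(O1)** Suppose the $W_k$ strictly increase, and $\ell_k$ meets $\ell_{k+1}$ at $\lambda_k$ for each $k<N$. Then $j$ is the smallest index $k$ maximizing $\ell_k(\lambda_j)$. Indeed, $\ell_{k+1}(\lambda_j)-\ell_k(\lambda_j)$ has the sign of $\lambda_k-\lambda_j$.
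- **(O2)** Suppose a plan has $P(\lambda_j)>\theta_j$ for all $j$. Then it contains $x^1\le\dots\le x^N$ such that $x^j$ has profit above $\theta_j$ at $\lambda_j$. To see this, keep one witness for each scenario, let $x^j$ be the best of these witnesses at $\lambda_j$, and apply Lemma 1(c).

**Lemma 3 (Blocking).** *Consider a staircase with $R_k\le W_k$ for all $k$. Let $1>\lambda_1>\dots>\lambda_N>0$, let $\theta_1,\dots,\theta_N>0$, and let $\kappa\le N$. Suppose that*

1. *$\ell_k(\lambda_1)\le0$ for all $k>\kappa$;*
2. *$\theta_j/(1-\lambda_j)\ge\Pi(\lambda_{j+1})$ for all $j<N$;*
3. *$\theta_N/(1-\lambda_N)\ge R_\kappa$.*

*Then every plan has $P(\lambda_j)\le\theta_j$ for some $j$.*

*Proof.* Otherwise, take $x^1\le\dots\le x^N$ from (O2). We show by induction that $g_\kappa(x^j)>\theta_j/(1-\lambda_j)$.

In (7) at $(x^j,\lambda_j)$, every term with $k>\kappa$ is nonpositive. For $j=1$ this follows from condition 1. For $j>1$, the induction hypothesis and condition 2 give
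$$g_{k-1}(x^j)\ge g_\kappa(x^{j-1})>\Pi(\lambda_j)\ge\ell_k(\lambda_j).$$
Moreover, $g_\kappa(x)\le\sum_{k\le\kappa}x_kR_k\le\sum_{k\le\kappa}x_kW_k$ for every $x$. Hence
$$\theta_j<g_\kappa(x^j)-\lambda_j\sum_{k\le\kappa}x^j_kW_k\le(1-\lambda_j)\,g_\kappa(x^j).$$
This completes the induction. At $j=N$ it contradicts condition 3, because $g_\kappa\le R_\kappa$. ∎

### 5.2 Fractional Plans with a Margin Floor

**Theorem 3 (Matching Limit).** *For all sufficiently small $m$,*
$$\rho(m)\le\frac6{\pi^2}\,m\,(L+3\ln L).$$

*Proof.* Let $\phi$ now denote the right side, so that $3m\le\phi<1$ for small $m$. Start from $\lambda_1=1-m$ and $R_1=1$, and define
$$r_j=\frac{1-\lambda_j}{\phi},\qquad \lambda_{j+1}=\frac{(1-m)\lambda_j}{1-mr_j},\qquad R_{j+1}=\frac{R_j}{r_j},\qquad W_j=\frac{(1-m)R_j}{\lambda_j}.$$
Then $r_1=m/\phi$ and
$$r_{j+1}-r_j=\frac{1-\phi r_j}{1-mr_j}\cdot\frac m\phi\,(1-r_j). \tag{8}$$
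The first factor lies in $[1-\phi,1]$ whenever $0<r_j<1$. Thus $r_j$ stays below $1$ and increases to $1$. It follows that $\lambda_j$ decreases, that $R_j$ and $W_j$ increase, and that $R_j\le W_j$.

Substitution gives $\ell_j(\lambda_j)=\ell_{j+1}(\lambda_j)=mR_j$. By (O1), the staircase on the first $N$ influencers has $\Pi(\lambda_j)=mR_j$ and $\lambda_j\in\Lambda_m$ for all $j\le N$. We apply Lemma 3 with $\kappa=2$ and $\theta_j=\phi mR_j$.

Since $r_2\le2m/\phi$, we have $r_1+r_2\le1$, and so $(1-mr_1)(1-mr_2)\ge1-m$. Hence $\lambda_3\le(1-m)^2$. For $k\ge3$ this gives $R_k/W_k=\lambda_k/(1-m)\le\lambda_1$, which is condition 1.

Next, $\theta_j/(1-\lambda_j)=mR_{j+1}$. This gives condition 2 and reduces condition 3 to $\sum_{j=2}^N\ln(1/r_j)\ge L$. By (8) and the monotonicity of $q$,
$$\sum_{j\ge2}\ln\frac1{r_j}=\sum_{j\ge2}(1-r_j)\,q(r_j)\ge\frac\phi m\sum_{j\ge2}(r_{j+1}-r_j)\,q(r_j)\ge\frac\phi m\int_{2m/\phi}^1q(r)\,dr.$$
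Since $\int_0^tq\le t(1+\ln(1/t))/(1-t)$, equation (1) shows that the last expression is at least
$$\frac{\pi^2\phi}{6m}-2\ln L-O(1)=L+\ln L-O(1)>L.$$
So condition 3 holds for large $N$, and every plan has $P(\lambda_j)\le\phi\,\Pi(\lambda_j)$ for some $j$. ∎

### 5.3 Plans Without a Margin Floor

**Theorem 4 (Limit Across All Margins).** *For every $C>1$ and $m\in(0,1)$, there is a staircase on which every plan has a scenario $\lambda$ with $\Pi(\lambda)>0$, $\mu(\lambda)\le m$ and $P(\lambda)\le C\mu(\lambda)\Pi(\lambda)$.*

*Proof.* Choose $\beta>0$ with $(1+\beta)^{2+\beta}\le C$, and an integer $\kappa\ge2$ with $\beta(1+\beta)^{\kappa-2}\ge1$. For $N\ge\kappa$, set $h_0=0$, and for $1\le j\le N$ set $h_j=m(1+\beta)^{j-N}$ and $\lambda_j=1-h_j$.

Let $\ell_j$ be the line with $\ell_j(1-h)=h^{1+\beta}$ at $h=h_{j-1}$ and $h=h_j$. By strict convexity of $h^{1+\beta}$, the $W_j$ strictly increase and
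$$\max\{h_j^\beta,\ (1+\beta)h_{j-1}^\beta\}\le W_j\le(1+\beta)h_j^\beta.$$
The reach $R_j=h_j\cdot h_j^\beta+(1-h_j)W_j$ lies in $[h_j^\beta,W_j]$. Also, $R_{j+1}-R_j=\lambda_j(W_{j+1}-W_j)>0$, so these lines define a staircase. By (O1),
$$\Pi(\lambda_j)=h_j^{1+\beta},\qquad \frac{h_j}{1+\beta}\le\mu(\lambda_j)\le h_j\le m.$$

Apply Lemma 3 with $\theta_j=C\mu(\lambda_j)\Pi(\lambda_j)$. For $k>\kappa$,
$$\ell_k(\lambda_1)=h_{k-1}^{1+\beta}-(h_{k-1}-h_1)W_k\le h_{k-1}^\beta\big((1+\beta)h_1-\beta h_{k-1}\big)\le0,$$
which is condition 1. Next, $\theta_j/h_j\ge((1+\beta)h_j)^{1+\beta}$, which gives condition 2. Finally, $\theta_N/h_N\ge m^{1+\beta}$, while $R_\kappa\le(1+\beta)h_\kappa^\beta\to0$ as $N\to\infty$. So condition 3 holds for large $N$. ∎

### 5.4 Binary Plans with a Margin Floor

**Theorem 5 (Limit for Binary Targeting).** *For $0<m\le1/4$,*
$$\frac{4m}{4+m}\le\rho_{01}(m)\le\frac m{(1-m)^2}.$$

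*Proof.* The lower bound follows from Theorem 1. For the upper bound, let $K=(1-m)^2/m\ge2$ and $N\ge2$. Set
$$R_j=jK^j\ \ (j<N),\qquad R_N=(N-1)K^N,\qquad W_j=\frac{R_j}{(1-m)^{j-1}},\qquad\lambda_j=(1-m)^j.$$
Then $\ell_k(\lambda_j)=R_k\big(1-(1-m)^{j-k+1}\big)$. This is nonpositive for $k>j$ and equals $mR_j$ for $k=j$. For $k<j$ it is at most $(j-k+1)mR_k\le mR_j$. Hence $\Pi(\lambda_j)=mR_j$ and $\lambda_j\in\Lambda_m$.

Suppose a binary plan earns a share greater than $\phi=N/((N-1)K)$ at every $\lambda_j$. Let $S_1\subseteq\dots\subseteq S_N$ be the index sets given by (O2). Positive profit forces $\emptyset\ne S_j\subseteq\{1,\dots,j\}$, so $S_1=\{1\}$.

Assume that $S_{j-1}=\{1,\dots,j-1\}$. With $W_0=0$, the profit of this set at $\lambda_j$ is at most
$$R_{j-1}-\lambda_j(W_{j-1}+W_{j-2})=m(j-m)K^{j-1}\le\phi\,mR_j.$$
So $S_j\ne S_{j-1}$, and therefore $S_j=\{1,\dots,j\}$.

It follows that the profit of $S_N$ at $\lambda_N$ is at most $mR_N-(1-m)^2R_{N-1}=0$, a contradiction. Letting $N\to\infty$ gives $\rho_{01}(m)\le1/K$. ∎

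Table 1 evaluates the bounds for binary plans.

| Margin floor $m$ | Greedy guarantee $\gamma(m)$ | Algorithm 1 guarantee | Limit for binary plans |
|---|---|---|---|
| 0.01 | 0.0050 | 0.0100 | 0.0102 |
| 0.05 | 0.0254 | 0.0494 | 0.0554 |
| 0.10 | 0.0518 | 0.0976 | 0.1235 |
| 0.20 | 0.1074 | 0.1905 | 0.3125 |

*Table 1. Bounds on the worst-case share of optimal profit, rounded to four decimals.*

## 6. Conclusion

### 6.1 Summary

For affine responses and monotone submodular influence, Theorems 2, 3 and 5 answer Problem 1 as $m\to0$:
$$\rho(m)=\frac6{\pi^2}\,m\ln\frac1m+O\Big(m\ln\ln\frac1m\Big),\qquad \rho_{01}(m)=m+O(m^2).$$

### 6.2 Managerial Implications

A plan that performs well on influence can still forfeit almost all of a thin profit. On the staircase networks, each scenario is solved by choosing one influencer, so the loss comes entirely from reuse. When margins are thin and audiences overlap heavily, reoptimizing after prices are known can be worth far more than refining the stored plan.

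### 6.3 Limitations

The results are worst-case statements, and typical networks may behave much better. Both algorithms need exact solutions of problems that are computationally hard in general. The logarithmic gain is asymptotic, and we have not optimized its lower-order term. At ordinary commercial margins, Theorems 1 and 5 give the relevant bounds.

### 6.4 Future Steps

The exact values of $\rho(m)$ and $\rho_{01}(m)$ at a fixed margin remain open. It would also be useful to know how the guarantee improves when the firm may store several plans or randomize among them.
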